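# On the Approximate Separation of Split Inequalities for Quadratic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive semidefinite point violates no split inequality by more than 1/4. Buchheim and Traversi separate all other points in polynomial time, and Wei, Xu and Yu recently showed that exact separation is strongly NP-hard. We prove that, for $n$ variables and every fixed $\varepsilon\in(0,1)$, it is strongly NP-hard to distinguish points of the split closure from points violating a split inequality by at least $1/4-n^{\varepsilon-1}$. This holds even for positive semidefinite points satisfying the RLT-inequalities of the unit cube, and the exponent is optimal unless NP = coNP. We then consider the dual bound. For convex objective functions, it is NP-hard to decide whether split inequalities close the whole gap of the SDP-relaxation or at most a fraction $n^{\varepsilon-1}$ of it. For convex problems without variable bounds, they always close a fraction $1/(16n)$. For binary variables, it is NP-hard even to decide whether they close all of the gap or none of it.

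## 1 Introduction

An integer quadratic program with rational data and possibly infinite bounds has the form

$$\min\{f(x)=x^\top Qx+L^\top x+c \mid x\in\mathbb Z^n,\ l\le x\le u\}. \tag{1}$$

Its objective is linear in the matrix $\ell(x)=\binom1x\binom1x^\top$. The SDP-relaxation replaces $\ell(x)$ by a positive semidefinite matrix $X$ with $X_{00}=1$. Integrality can then be exploited through the *split inequalities*

$$\langle v(v+e_0)^\top,X\rangle\ge0\qquad\forall v\in\mathbb Z^{n+1}, \tag{2}$$

which are due to Letchford [12]. Burer and Letchford [5] showed that they imply $X\succeq0$ and conjectured that their separation is strongly NP-hard.

Buchheim and Traversi [4, Theorem 5] find a violated split inequality in polynomial time whenever $X\not\succeq0$. They treat the remaining points by convex quadratic integer minimization. On their random ternary instances, split inequalities close about two thirds of the SDP gap. Recently, Wei, Xu and Yu [17, Corollary 6.7] proved the conjecture of Burer and Letchford. They also showed that split inequalities describe the closed convex hull of the matrices $\ell(x)$, $x\in\mathbb Z^n$, exactly for $n\le5$.

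Hardness of exact separation leaves open whether strongly violated inequalities can be found efficiently, which is usually all that a cutting plane method needs. It also leaves open whether the resulting dual bound can be estimated. The purpose of this paper is to answer both questions, with optimal exponents.

A matrix $X\succeq0$ violates (2) by at most $1/4$, while for $X\not\succeq0$ the violation is unbounded. The theorem of Buchheim and Traversi thus says that separation is easy if the violation exceeds $1/4$. Our main result is that finding *any* violated split inequality remains NP-hard when some split inequality is violated by

$$\tfrac14-n^{\varepsilon-1},$$

for every fixed $\varepsilon\in(0,1)$. The hard points are feasible for the SDP- and RLT-relaxations of binary and ternary problems. There is a constant $c_1>0$ such that $n^{\varepsilon-1}$ cannot be replaced by $c_1/n$ unless NP = coNP.

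Concerning the dual bound, we show that it is NP-hard to tell whether split inequalities close the entire SDP gap or at most a fraction $n^{\varepsilon-1}$. This holds for convex $f$ with unbounded, ternary or binary variables, even if an optimal solution of (1) is supplied. For unbounded convex problems the exponent is again optimal. For binary problems, the fraction $n^{\varepsilon-1}$ can be replaced by zero.

Our reductions pass through binary codes and are related to recent work on the nearest codeword problem. OpenAI [13] proved this problem NP-hard to approximate within a polynomial factor, and Song [16] reached the factor $N^{1-\varepsilon}$ for codes of length $N$. Hair and Sahai [10] obtained that factor for the minimum distance. We claim no novelty for a weight gap of this size, and Song's theorem could also serve as the starting point of our separation result. The new step there is an embedding into the binary SDP-relaxation that keeps the gap and almost keeps the dimension.

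The results on the dual bound need more than a weight gap. A single short codeword yields a deep cut, but that cut may barely move the bound. We therefore prove a packing version, in which yes-instances have $N^{1-\varepsilon}$ solutions with disjoint supports. The proof is self-contained, but it borrows three ideas. Tables indexed by evaluation points and values, analysed through power sums and Hankel matrices, come from [13]. Encoding a field element by several of its powers comes from Parvaresh and Vardy [14] and Guruswami et al. [9]. Writing a quadratic system as one sparse univariate polynomial follows Kipnis and Shamir [11].

Section 2 fixes notation and states the packing result, which is proved in Appendix A. Section 3 constructs points of the split closure from codes. Section 4 deals with separation, and Section 5 extends the hardness result to non-standard split inequalities. Section 6 treats the dual bound.

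## 2 Preliminaries

Let $\mathscr S_n$ be the set of real symmetric matrices $X$ indexed by $0,\dots,n$ with $X_{00}=1$, and let $\mathscr S_n^+$ consist of the positive semidefinite ones. Inputs of algorithms are rational. All hardness statements refer to deterministic polynomial-time many-one reductions. The Euclidean norm is denoted by $|\cdot|$.

For $X\in\mathscr S_n$ and a polynomial $p$ of degree at most two, we obtain $\mathrm E_X[p]$ by replacing $x_i$ with $X_{0i}$ and $x_ix_j$ with $X_{ij}$. Thus $X\succeq0$ means that $\mathrm E_X[a^2]\ge0$ for all affine functions $a$. We call an affine function *integral* if its coefficients, including the constant term, are integers. The inequalities (2) then read

$$\mathrm E_X[a(a+1)]\ge0,\quad\text{or equivalently}\quad \mathrm E_X[(2a+1)^2]\ge1,\qquad\text{for all integral } a. \tag{3}$$

**Definition 1** *The* split closure $\mathrm{SC}_n$ *is the set of all $X\in\mathscr S_n$ satisfying (2). The* violation *of $X\in\mathscr S_n$ is*

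$$\operatorname{viol}(X):=\sup_{v\in\mathbb Z^{n+1}}-\langle v(v+e_0)^\top,X\rangle=\tfrac14-\inf_{v\in\mathbb Z^{n+1}}(v+\tfrac12e_0)^\top X(v+\tfrac12e_0).$$

We have $\operatorname{viol}(X)=0$ exactly for $X\in\mathrm{SC}_n$. The violation is at most $\frac14$ on $\mathscr S_n^+$ and infinite elsewhere. In particular, $\mathrm{SC}_n\subseteq\mathscr S_n^+$.

The *RLT-inequalities* of a box $[l,u]$ are the inequalities $\mathrm E_X[aa']\ge0$, where each of $a,a'$ is one of the functions $x_i-l_i$ or $u_i-x_i$.

**Definition 2** *The set $\mathscr B_n$ consists of all $X\in\mathscr S_n^+$ that satisfy $X_{ii}=X_{0i}$ for all $i$ and the RLT-inequalities of $[0,1]^n$.*

Since $1+x_i=2x_i+(1-x_i)$, the points of $\mathscr B_n$ also satisfy the RLT-inequalities of $[-1,1]^n$.

We now introduce the problem from which we reduce. The weight of a word is its number of ones.

**Definition 3** *Let $C\subseteq\mathbb F_2^N$ be a linear code, given by a basis. Let $J$ be a non-empty set of coordinates and $T:=|J|$. A word of $C$ is* odd *if it has an odd number of ones in $J$. The pair $(C,J)$ is* admissible *if*

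(a) *every vector of $\mathbb F_2^J$ is the restriction of a word of $C$, and*

(b) *for every set of fewer than $T$ coordinates, some odd word vanishes on that set.*

**Theorem 1** *Fix $\delta>0$ and $T_0\in\mathbb N$. For admissible pairs with $T\ge T_0$ and $N\le T^{1+\delta}$, it is NP-hard to distinguish between the following cases:*

(Y) *there are $T$ odd words with pairwise disjoint supports;*

(N) *every odd word has weight greater than $T/2$.*

To an admissible pair we attach the incidence vector $\chi\in\{0,1\}^N$ of $J$ and the lattice

$$\Lambda:=\{w\in\mathbb Z^N\mid w\bmod 2\in C\}.$$

A vector $w\in\Lambda$ is *odd* if $\chi^\top w$ is odd.

**Lemma 1** *One can compute in polynomial time a basis $g_1,\dots,g_N\in\{0,1,2\}^N$ of $\Lambda$ with $\chi^\top g_i\in\{0,1\}$ for all $i$.*

**Proof.** Bring a basis of $C$ into reduced row echelon form, with the coordinates of $J$ first. By (a), all of them are pivots. Read the rows as 0/1 vectors and add $2e_l$ for every non-pivot coordinate $l$. From any $w\in\Lambda$ we can subtract an integer combination of the rows so that all pivot coordinates vanish. Modulo 2, the remainder is a codeword vanishing on the pivots, so all its entries are even. Hence these $N$ vectors generate $\Lambda$. □

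## 3 The Split Closure

We call $X\in\mathscr S_n^+$ *centered* if $X_{ii}=X_{0i}=\frac12$ for $i=1,\dots,n$. Put $y_i:=2x_i-1$. For a centered point we have $\mathrm E_X[y_i]=0$, and $Y:=\mathrm E_X[yy^\top]$ is the Gram matrix of $n$ unit vectors. Conversely, every such Gram matrix defines a centered point through $X_{ij}=(1+Y_{ij})/4$.

At a centered point, the left-hand sides of the RLT-inequalities of $[0,1]^n$ are $(1\pm Y_{ij})/4\ge0$. Hence centered points belong to $\mathscr B_n$. On these points, split inequalities turn into the rounded psd inequalities known from the cut polytope; see [6].

**Lemma 2** *For centered $X$, we have*

$$\operatorname{viol}(X)=\tfrac14-\tfrac14\inf\Big\{b^\top Yb\ \Big|\ b\in\mathbb Z^n,\ \textstyle\sum_ib_i\text{ odd}\Big\}.$$

**Proof.** For $a=v_0+b^\top x$ we get $\mathrm E_X[(2a+1)^2]=b^\top Yb+(2v_0+1+\sum_ib_i)^2$. If $\sum_ib_i$ is odd, the last term vanishes for a suitable $v_0\in\mathbb Z$. If it is even, the expression is at least one. This case is irrelevant, since $b=e_1$ already gives the value one. □

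Now let $(C,J)$ be admissible. Let $g_1,\dots,g_M\in\Lambda$ have entries of absolute value at most two, where $g_1,\dots,g_N$ is the basis of Lemma 1. We will use $M=N$ except in Section 6.2. Our plan is to write a fixed multiple of each $g_i$ as a sum of few unit vectors, in such a way that no new short integer combinations arise. Set

$$\tau:=T/2,\qquad \kappa:=\big\lceil5\sqrt{N/T}\,\big\rceil,$$

so that $\kappa\ge5$ and $\kappa+1\le7\sqrt{N/T}$. Choose $k_i\in\{\kappa,\kappa+1\}$ with

$$k_i\equiv\chi^\top g_i\pmod 2. \tag{4}$$

As $|g_i|^2\le4N$, we have $\vartheta_i:=|g_i|^2/(k_i^2\tau)\le 8/25<1/3$.

For each $i$, let $s_{i1},\dots,s_{ik_i}$ be unit vectors forming a regular simplex centered at the origin. We place these simplices in spaces that are orthogonal to each other and to $\mathbb R^N$. Define the unit vectors

$$u_{ij}:=\frac{g_i}{k_i\sqrt\tau}+\sqrt{1-\vartheta_i}\;s_{ij},\qquad\text{so that}\qquad\sum_{j=1}^{k_i}u_{ij}=\frac{g_i}{\sqrt\tau}. \tag{5}$$

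Let $Y^*$ be their Gram matrix and $X^*$ the corresponding centered point, with one variable $x_{ij}$ for each $u_{ij}$. We refer to the indices with the same $i$ as a *block*. The off-diagonal entries of $Y^*$ are

$$\vartheta_i-\frac{1-\vartheta_i}{k_i-1}\ \text{ within block } i,\qquad \frac{2g_i^\top g_{i'}}{k_ik_{i'}T}\ \text{ between blocks } i\ne i'.$$

Thus $X^*$ is rational and computable in polynomial time, with numerators and denominators polynomially bounded in $N$.

**Lemma 3** *In case* (N)*, the point $X^*$ belongs to the split closure.*

**Proof.** Let $b=(b_{ij})$ be an integer vector with odd sum, and put $u:=\sum_{i,j}b_{ij}u_{ij}$. By Lemma 2, we have to show $|u|^2\ge1$. Define

$$V_i:=\Big|\sum_jb_{ij}s_{ij}\Big|^2=\frac1{k_i-1}\sum_{j<j'}(b_{ij}-b_{ij'})^2.$$

Suppose that $b$ is not constant on block $i$, and let $m$ be the largest multiplicity of a value in this block. If $m=k_i-1$, then $V_i$ is the square of the difference of the two values. Otherwise at least $2(k_i-2)$ pairs of entries differ: there are at least $m(k_i-m)$ such pairs for $2\le m\le k_i-2$, and $\binom{k_i}2$ for $m=1$. Since $k_i\ge5$, we conclude that $V_i=1$ if the block is a constant vector plus or minus a standard unit vector, and $V_i\ge\frac32$ for every other non-constant block.

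By orthogonality, $|u|^2\ge\frac23\sum_iV_i$. So we are done if $\sum_iV_i\ge\frac32$, and only two cases remain.

If $\sum_iV_i=1$, then (5) gives $u=w/\sqrt\tau\pm u_{ij}$ for some $w\in\Lambda$ and some $i,j$. As $w$ is an integer vector, we have $|g_i^\top w|\le2\sum_l|w_l|\le2|w|^2$. Therefore

$$|u|^2=1+\frac1\tau\Big(|w|^2\pm\frac2{k_i}g_i^\top w\Big)\ge1.$$

If $\sum_iV_i=0$, then $b_{ij}=c_i$ for integers $c_i$, and $u=w/\sqrt\tau$ with $w=\sum_ic_ig_i$. By (4), we have $\chi^\top w\equiv\sum_ic_ik_i=\sum_{i,j}b_{ij}\equiv1\pmod2$. Hence $w\bmod2$ is an odd word, and (N) yields $|w|^2>\tau$. □

## 4 Complexity of Separation

We can now prove the main result.

**Theorem 2** *Fix $\varepsilon\in(0,1)$. For centered points $X\in\mathscr B_n$, it is strongly NP-hard to distinguish between*

$$\operatorname{viol}(X)\ge\tfrac14-n^{\varepsilon-1}\qquad\text{and}\qquad X\in\mathrm{SC}_n,$$

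*where $n$ is large enough for the two cases to be disjoint.*

**Proof.** Apply Theorem 1 with $\delta=\varepsilon/4$ and with $T_0$ so large that $T_0^{\delta/2}\ge7$ and $T_0^{1-\varepsilon}>4$. Construct $X^*$ with $M=N$. Its number of variables satisfies

$$T\le n\le N(\kappa+1)\le7T^{1+3\delta/2}\le T^{1+2\delta}.$$

Since $(1+2\delta)(1-\varepsilon)\le1-2\delta$, we obtain

$$\frac{2N}{T^2}\le T^{2\delta-1}\le n^{\varepsilon-1}. \tag{6}$$

In case (N), we have $X^*\in\mathrm{SC}_n$ by Lemma 3.

In case (Y), one of the $T$ disjoint odd words has weight at most $N/T$. Read it as a 0/1 vector $w=\sum_ic_ig_i\in\Lambda$ and set $b_{ij}:=c_i$. By (4), the sum of the entries of $b$ is odd. By (5), we have $b^\top Y^*b=|w|^2/\tau\le2N/T^2$. Lemma 2 and (6) now give

$$\operatorname{viol}(X^*)\ge\tfrac14-\tfrac14n^{\varepsilon-1}. \tag{7}$$

All numerators and denominators in $X^*$ are polynomially bounded in $n$, so the hardness is strong. □

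A proposed cut can be checked in polynomial time. Unless P = NP, no polynomial-time algorithm can therefore find a violated split inequality for all points of violation at least $\frac14-n^{\varepsilon-1}$.

The next theorem shows that the exponent is best possible. It also extends the range of [4, Theorem 5] slightly into $\mathscr S_n^+$. Both statements follow by combining the reformulation in [4] with known results on lattices.

**Theorem 3**

(a) *Given $X\in\mathscr S_n$ with $\operatorname{viol}(X)>\frac14-2^{-n-5}$, a violated split inequality can be found in polynomial time.*

(b) *There is a constant $c_1>0$ such that the promise problem of distinguishing $\operatorname{viol}(X)\ge\frac14-c_1/n$ from $X\in\mathrm{SC}_n$ lies in* NP ∩ coNP. *It is thus not NP-hard unless* NP = coNP.

**Proof.** Symmetric Gaussian elimination runs in polynomial time [8]. If $X\not\succeq0$, it yields $v\in\mathbb Z^{n+1}$ with $v^\top Xv<0$. One of $\pm v$ then violates (2), which settles both problems for such $X$.

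Otherwise it yields $X=\sum_{i=1}^\rho d_iz_iz_i^\top$, with rational $d_i>0$ and linearly independent rational vectors $z_i$. Choose $\beta_i\in\{2^j\mid j\in\mathbb Z\}$ with $\beta_i^2\le d_i<4\beta_i^2$, and let $B$ have the rows $\beta_iz_i^\top$. Then $\Gamma:=B\mathbb Z^{n+1}$ is a rational lattice of full rank $\rho\le n+1$. The Hermite normal form provides a basis of $\Gamma$ together with integer preimages. Let $D$ be the distance from $t:=-\frac12Be_0$ to $\Gamma$. From $|Bz|^2\le z^\top Xz\le4|Bz|^2$ we get

$$D^2\le\tfrac14-\operatorname{viol}(X)\le4D^2.$$

For (a), Babai's algorithm [2] finds $v\in\mathbb Z^{n+1}$ with $|Bv-t|^2\le2^\rho D^2$ in polynomial time. Then $(v+\frac12e_0)^\top X(v+\frac12e_0)\le2^{n+3}D^2<\frac14$, so $v$ violates (2).

For (b), we use the theorem of Aharonov and Regev [1]: for an absolute constant $c_0$, distinguishing $D\le R$ from $D>c_0\sqrt\rho\,R$ is in NP ∩ coNP. Our two cases imply $D^2\le c_1/n$ and $D^2\ge1/16$, respectively. Take a rational $R>0$ with $c_1/n\le R^2\le4c_1/n$. Then $c_0^2\rho R^2\le8c_0^2c_1$, which is less than $1/16$ for small enough $c_1$. □

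## 5 Bounded Case: Non-Standard Split Inequalities

For ternary variables, Buchheim and Traversi [4, Lemma 6] also use the *non-standard split inequalities*

$$\langle v(v+e_i)^\top,X\rangle\ge0,\qquad v\in\mathbb Z^{n+1},\ v_0=0,\ i=1,\dots,n. \tag{8}$$

A point $X\succeq0$ with $X_{ii}\le1$ violates such an inequality by at most $X_{ii}/4\le\frac14$. Theorem 2 carries over to this class.

**Corollary 1** *Fix $\varepsilon\in(0,1)$. For points of $\mathscr B_n$ with $n$ sufficiently large, it is strongly NP-hard to distinguish those violating an inequality (8) by at least $\frac14-n^{\varepsilon-1}$ from those satisfying all inequalities (2) and (8).*

**Proof.** Take $X^*$ from the proof of Theorem 2 and define $\hat X\in\mathscr B_{n+1}$ by

$$\mathrm E_{\hat X}[p(x,x_{n+1})]:=\mathrm E_{X^*}[p(x,1)].$$

The inequalities (2) for $\hat X$ are exactly the split inequalities for $X^*$. The same holds for the inequalities (8) with $i=n+1$. In case (Y), the claim thus follows from (7) and $\frac14n^{\varepsilon-1}\le(n+1)^{\varepsilon-1}$.

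In case (N), it remains to check (8) for $i\le n$. These inequalities read $\mathrm E_{X^*}[(2a+x_i)^2]\ge\frac12$ with $a$ integral. Write $2a+x_i=b^\top x+2a_0$, where $a_0\in\mathbb Z$ and $\sum_jb_j$ is odd. By Lemmas 2 and 3,

$$\mathrm E_{X^*}[(2a+x_i)^2]=\tfrac14\,b^\top Y^*b+\tfrac14\Big(4a_0+\sum_jb_j\Big)^2\ge\tfrac12.\qquad\square$$

## 6 Quality of the Split Closure

We consider three versions of Problem (1), each with a relaxation $\mathscr R$:

- *unbounded*: $x\in\mathbb Z^n$ and $\mathscr R=\mathscr S_n^+$;
- *ternary*: $x\in\{-1,0,1\}^n$, and $\mathscr R$ is $\mathscr S_n^+$ together with the RLT-inequalities of $[-1,1]^n$;
- *binary*: $x\in\{0,1\}^n$ and $\mathscr R=\mathscr B_n$.

Let $OPT$ be the optimal value. Let $SDP$ and $SPLIT$ be the infima of $\mathrm E_X[f]$ over $\mathscr R$ and over $\mathscr R\cap\mathrm{SC}_n$. As in [4], we measure the fraction of the gap closed,

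$$\frac{SPLIT-SDP}{OPT-SDP}.$$

Our hard instances have $SDP=0$ and $OPT=1$, so this fraction equals $SPLIT$.

### 6.1 Convex Objective Functions

**Theorem 4** *Fix $\varepsilon\in(0,1)$ and one of the three versions. For convex $f$ with $SDP=0$ and $OPT=1$, it is NP-hard to distinguish between*

$$SPLIT=1\qquad\text{and}\qquad SPLIT\le n^{\varepsilon-1},$$

*even if an optimal solution is part of the input.*

**Proof.** We use the parameters and variables of Theorem 2. Let $\sigma_i:=\sum_j(2x_{ij}-1)$. Define the affine map $\xi\colon\mathbb R^n\to\mathbb R^N$ by $g_i^\top\xi=\sigma_i$ for $i=1,\dots,N$, and set

$$f(x):=\frac1T\,|\xi(x)|^2.$$

For $w=\sum_ic_ig_i\in\Lambda$ we have $w^\top\xi=\sum_ic_i\sigma_i$. By (4), this gives

$$w^\top\xi=2a+\chi^\top w\qquad\text{for an integral affine function } a. \tag{9}$$

Taking $w=2e_l$ shows that every component $\xi_l$ is integral.

We first compute $OPT$. Let $x\in\mathbb Z^n$. If the integer vector $\xi(x)$ had fewer than $T$ non-zero entries, admissibility would provide an odd $w\in\Lambda$ with $w^\top\xi(x)=0$, contradicting (9). Hence

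$$|\xi(x)|^2\ge T\qquad\text{for all }x\in\mathbb Z^n. \tag{10}$$

On the other hand, let $x^*$ be a binary vector with $(k_i+\chi^\top g_i)/2$ ones in block $i$. It exists by (4) and Lemma 1, and it satisfies $\xi(x^*)=\chi$. So $x^*$ is optimal and $OPT=1$.

As $f$ is a sum of squares, we have $SDP\ge0$. At the centered point given by the Gram matrix of the vectors $s_{ij}$, all values $\mathrm E_X[\sigma_i\sigma_{i'}]$ vanish. Thus $SDP=0$.

In case (N), we have $X^*\in\mathscr R\cap\mathrm{SC}_n$. By (5), $\mathrm E_{X^*}[\sigma_i\sigma_{i'}]=g_i^\top g_{i'}/\tau$ for all $i,i'$, which means $\mathrm E_{X^*}[\xi\xi^\top]=I/\tau$. Using (6), we get

$$SPLIT\le\mathrm E_{X^*}[f]=2N/T^2\le n^{\varepsilon-1}.$$

In case (Y), let $X\in\mathrm{SC}_n$, and let $S$ be the support of an odd word. For every choice of signs, $w=\sum_{l\in S}\pm e_l$ is an odd vector of $\Lambda$. By (9) and (3), it satisfies $\mathrm E_X[(w^\top\xi)^2]\ge1$. Averaging over all signs yields

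$$\sum_{l\in S}\mathrm E_X[\xi_l^2]\ge1.$$

We add these inequalities for $T$ disjoint supports and use $\mathrm E_X[\xi_l^2]\ge0$ for the other coordinates. This gives $\mathrm E_X[f]\ge1$, so $SPLIT=1$. □

For the unbounded version, the exponent in Theorem 4 cannot be improved. We derive this by the Gaussian averaging argument of [1, 3].

**Lemma 4** *In the unbounded version, let $f$ be convex, rational and bounded from below on $\mathbb R^n$. Then*

$$SPLIT-SDP\ge\frac{OPT-SDP}{16n}.$$

**Proof.** We may assume that $f$ is not constant. Write $f(x)=f_0+|Bx-t|^2$, where $B\in\mathbb R^{\rho\times n}$ has full row rank. As $B^\top B$ is rational, $\Gamma:=B\mathbb Z^n$ is a lattice. We have $SDP=f_0$ and $OPT=f_0+\operatorname{dist}(t,\Gamma)^2$.

For $X\in\mathrm{SC}_n$, put $z:=\mathrm E_X[Bx]$ and $\Sigma:=\mathrm E_X[(Bx-z)(Bx-z)^\top]\succeq0$. Then $\mathrm E_X[f]-f_0=|z-t|^2+\operatorname{tr}\Sigma$. Since $\operatorname{dist}(t,\Gamma)^2\le2|z-t|^2+2\operatorname{dist}(z,\Gamma)^2$, it suffices to show

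$$\operatorname{dist}(z,\Gamma)^2\le8\rho\operatorname{tr}\Sigma.$$

This is trivial for $z\in\Gamma$. Otherwise, by scaling, we may assume $\operatorname{dist}(z,\Gamma)^2=2\rho$.

For $w$ in the dual lattice $\Gamma^*$, the function $w^\top Bx$ is integral. Let $\alpha$ be the fractional part of $w^\top z$. Applying (3) to $a=w^\top Bx-\lfloor w^\top z\rfloor-1$ gives

$$w^\top\Sigma w\ge\alpha(1-\alpha)\ge\frac{\sin^2(\pi\alpha)}{2\pi}=\frac{1-\cos(2\pi w^\top z)}{4\pi}.$$

Now choose $w\in\Gamma^*$ with probability proportional to $e^{-\pi|w|^2}$. Banaszczyk [3, Lemma 1.3] shows that $\mathbb E[ww^\top]\preceq I/(2\pi)$. By [3, Lemma 1.5] and Poisson summation, $\mathbb E[\cos(2\pi w^\top z)]\le\frac12$ whenever $\operatorname{dist}(z,\Gamma)>\sqrt\rho$. Taking expectations gives $\operatorname{tr}\Sigma\ge\frac14$, as required. □

### 6.2 Binary Variables

For binary variables we can strengthen Theorem 4, because the variable bounds can be used to bound $|\xi|^2$ from above.

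**Theorem 5** *In the binary version, for convex $f$ with $SDP=0$ and $OPT=f(0)=1$, it is NP-hard to distinguish between $SPLIT=1$ and $SPLIT=0$.*

**Proof.** Apply Theorem 1 with $\delta=\frac12$ and $T_0=490^2$, so that

$$5(\kappa+1)^2\le245N/T\le T/2.$$

Let $N'$ be the power of two with $N\le N'<2N$. Take the first $N$ columns of the Sylvester–Hadamard matrix of order $N'$, multiply them by two, and call the resulting rows $g_{N+1},\dots,g_M$. These vectors lie in $2\mathbb Z^N\subseteq\Lambda$ and satisfy $\sum_{i>N}g_ig_i^\top=4N'I$.

We use binary variables $x_{ij},x'_{ij}$ for $i\le M$ and $j\le k_i$, and one further binary variable $\zeta$. Let $n$ be their total number. Put $\sigma_i:=\sum_j(2x_{ij}-\zeta)$, and define $\xi$ by $g_i^\top\xi=\sigma_i$ for $i\le N$. For $\zeta=1$, this is the map used in Theorem 4. With the integral functions

$$r_i:=g_i^\top\xi-\sigma_i\quad(i>N),\qquad r_{ij}:=x_{ij}+x'_{ij}-\zeta,$$

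we set

$$f:=(1-\zeta)^2+\sum_{i>N}r_i^2+\sum_{i,j}r_{ij}^2.$$

Consider any $X\in\mathscr B_n\cap\mathrm{SC}_n$. Write $\bar\zeta:=\mathrm E_X[\zeta]=\mathrm E_X[\zeta^2]$ and $\eta:=\mathrm E_X[\sum r_i^2+\sum r_{ij}^2]$, so that

$$\mathrm E_X[f]=1-\bar\zeta+\eta.$$

By (3), we have $\mathrm E_X[r_{ij}]\le\mathrm E_X[r_{ij}^2]\le\eta$. As $\mathrm E_X[x'_{ij}]\ge0$, this implies $\mathrm E_X[x_{ij}^2]=\mathrm E_X[x_{ij}]\le\bar\zeta+\eta$. The Cauchy–Schwarz inequality then gives

$$\mathrm E_X[(2x_{ij}-\zeta)^2]\le8\,\mathrm E_X[x_{ij}^2]+2\bar\zeta\le10\bar\zeta+8\eta,\qquad \mathrm E_X[\sigma_i^2]\le(\kappa+1)^2(10\bar\zeta+8\eta).$$

It follows that

$$4N'\,\mathrm E_X[|\xi|^2]=\sum_{i>N}\mathrm E_X[(r_i+\sigma_i)^2]\le2\eta+2N'(\kappa+1)^2(10\bar\zeta+8\eta),$$

and therefore

$$\mathrm E_X[|\xi|^2]\le5(\kappa+1)^2(\bar\zeta+\eta)\le\tfrac T2(\bar\zeta+\eta). \tag{11}$$

On binary points, $f$ takes non-negative integer values, and $f(0)=1$. A binary zero of $f$ would have $\zeta=1$ and $\eta=0$. Applying (11) to its image under $\ell$ would give $|\xi|^2\le T/2$, contradicting (10). Hence $OPT=1$.

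Next, let $X^*$ be the point of Section 3 for $g_1,\dots,g_M$. Define $\hat X\in\mathscr B_n$ by

$$\mathrm E_{\hat X}[p(x,x',\zeta)]:=\mathrm E_{X^*}[p(x,\mathbf 1-x,1)].$$

This substitution makes $1-\zeta$ and all $r_{ij}$ vanish. For $i>N$, write $g_i=\sum_{l\le N}c_lg_l$. Then $r_i=\sum_lc_l\sigma_l-\sigma_i$, and (5) gives $\mathrm E_{\hat X}[r_i^2]=|\sum_lc_lg_l-g_i|^2/\tau=0$. Thus $\mathrm E_{\hat X}[f]=0$ and $SDP=0$.

The substitution maps integral affine functions to integral affine functions. In case (N), Lemma 3 therefore shows $\hat X\in\mathrm{SC}_n$, and $SPLIT=0$.

In case (Y), let $X\in\mathscr B_n\cap\mathrm{SC}_n$. For odd $w\in\Lambda$, the linear function $w^\top\xi$ has an odd coefficient at $\zeta$ by (4), and even coefficients elsewhere. So (3) gives $\mathrm E_X[(w^\top\xi+1-\zeta)^2]\ge1$. Averaging over all signs on the support $S$ of an odd word, we obtain

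$$\sum_{l\in S}\mathrm E_X[\xi_l^2]+(1-\bar\zeta)\ge1.$$

Summation over $T$ disjoint supports yields $\mathrm E_X[|\xi|^2]\ge T\bar\zeta$. Together with (11), this shows $\bar\zeta\le\eta$. Hence $\mathrm E_X[f]\ge1$ and $SPLIT=1$. □

## A Proof of Theorem 1

We reduce from the solvability of quadratic equations over $\mathbb F_2$, which is NP-complete [7]. We add a new variable and an equation forcing it to be one. Then zero is not a solution, and one of the polynomials is a non-constant function. After padding, the system is $P_1=\dots=P_d=0$ in $d$ variables, with $d$ larger than any prescribed constant.

Fix an integer $r\ge2$ with $(3r+7)/r^2\le\delta$. Define

$$h:=d^r,\qquad T:=h^r,\qquad q:=2^t\ \text{ with }\ 4drh\le q<8drh,\qquad m:=td.$$

The field $K=\mathbb F_2(\theta)$ with $2^m$ elements can be constructed in deterministic polynomial time [15]. Let $F$ be its subfield with $q$ elements. The minimal polynomial $\Theta$ of $\theta$ over $F$ has degree $d\ge2$, and hence has no root in $F$. Lagrange interpolation provides $\lambda_p\in K$, for $p\in F$, such that

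$$P(\theta)=\sum_{p\in F}\lambda_pP(p)\qquad\text{for all }P\in F[Z]\text{ of degree less than }q. \tag{12}$$

In particular, the elements $\lambda_p$ span $K$ over $F$.

**The polynomial.** Let $\beta_1,\dots,\beta_m$ be an $\mathbb F_2$-basis of $K$. Its coordinate functions are $x_i(y)=\sum_{k=0}^{m-1}(\beta_i^*y)^{2^k}$, where $(\beta_i^*)$ is the dual basis for the trace form. Let

$$\mathcal E:=\{0\}\cup\{2^i\mid 0\le i<m\}\cup\{2^i+2^j\mid0\le i<j<m\}.$$

By expanding and using $y^{2^m}=y$, we compute $\gamma_e\in K$ with

$$\gamma(y):=\sum_{e\in\mathcal E}\gamma_ey^e=\sum_{j=1}^d\beta_jP_j\big(x_1(y),\dots,x_d(y)\big)\qquad\text{for all }y\in K.$$

The system is solvable if and only if $\gamma$ has a root in $K$, and such a root is non-zero. Moreover, $\gamma$ is not constant on $K$ and ignores the last $m-d$ coordinates. Each of its values is thus attained at least $2^{m-d}=(q/2)^d>T$ times, provided that $d\ge r$.

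**The code.** Let $J$ be a set of size $T$. A word $z$ consists of bits $z_j$ for $j\in J$, and of tables

$$z_{e,k}\colon F\times F^r\to F\qquad(e\in\mathcal E,\ k\in\mathbb Z/m\mathbb Z).$$

Each table entry is written as $t$ bits in a fixed $\mathbb F_2$-basis of $F$. For $\alpha=(\alpha_0,\dots,\alpha_{r-1})$ in $\mathcal A:=\{0,\dots,2h-2\}^r$ and $u\in F^r$, put $\nu(\alpha):=\sum_i\alpha_ih^i$ and $u^\alpha:=\prod_iu_i^{\alpha_i}$. Throughout, $0^0=1$.

We let $z\in C$ if there is a function $\varphi\colon\mathbb Z/(2^m-1)\mathbb Z\to K$ with

$$\sum_{j\in J}z_j=\varphi(0), \tag{13}$$

$$\sum_{e\in\mathcal E}\gamma_e\,\varphi(e+a)=0\qquad(0\le a<T), \tag{14}$$

$$\sum_{p\in F,\,u\in F^r}\lambda_p\,z_{e,k}(p,u)\,u^\alpha=\varphi\big(e+2^k\nu(\alpha)\big)\qquad(e\in\mathcal E,\ k\in\mathbb Z/m\mathbb Z,\ \alpha\in\mathcal A). \tag{15}$$

Note that $2^k$ is well defined modulo $2^m-1$. These are polynomially many homogeneous $\mathbb F_2$-linear equations, and they involve only polynomially many values of $\varphi$. A basis of $C$ can hence be computed by Gaussian elimination.

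For large $d$ we have $T\ge T_0$ and $q\le d^{r+2}$. Since $t=O(\log d)$, we also have $tm|\mathcal E|\le tm^3\le d^4$. The length of the code is therefore

$$N=T+tm|\mathcal E|q^{r+1}\le d^{r^2+3r+7}\le T^{1+\delta}.$$

Theorem 1 now follows from the next three lemmas.

**Lemma 5** *The pair $(C,J)$ is admissible.*

**Proof.** Consider the $K$-vector space of all functions $K^\times\to K$. The constant function one is not in the span of the functions $y^a\gamma(y)$ with $0\le a<T$. Otherwise $P(y)\gamma(y)=1$ on $K^\times$ for some polynomial $P$ of degree less than $T$. Each value of $\gamma$ is attained at $T$ or more points of $K^\times$. So $P$ would be constant, and then so would $\gamma$.

Hence there is a linear functional $\Phi$ that vanishes on this span and has $\Phi(1)=1$. The function $\varphi(e):=\Phi(y^e)$ satisfies (14) and $\varphi(0)=1$.

Let $W$ be a set of fewer than $T$ coordinates. Let $U$ consist of all $u\in F^r$ such that no bit of any entry $z_{e,k}(p,u)$ belongs to $W$. Then $|U|>q^r-T\ge q^r/2$. A non-zero polynomial over $F$ with exponents in $\mathcal A$ has total degree less than $q/2$. By the Schwartz–Zippel lemma, it cannot vanish on all of $U$. Thus the vectors $(u^\alpha)_{\alpha\in\mathcal A}$ with $u\in U$ span $F^{\mathcal A}$, and their multiples by the $\lambda_p$ span $K^{\mathcal A}$ over $F$.

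We can therefore satisfy (15) with tables supported on $F\times U$. Setting $z_j=1$ for exactly one $j\in J$, chosen outside $W$, gives an odd word vanishing on $W$. This proves (b).

Every vector of even weight supported on $J$ belongs to $C$, with $\varphi=0$. Together with one odd word, this proves (a). □

**Lemma 6** *If $\gamma$ has a root in $K$, then* (Y) *holds.*

**Proof.** Let $y\in K^\times$ be a root and put $\varphi(e):=y^e$. Then (14) holds and $\varphi(0)=1$.

For given $e$ and $k$, choose polynomials $c,f_0,\dots,f_{r-1}\in F[Z]$ of degree less than $d$ with

$$c(\theta)=y^e,\qquad f_i(\theta)=y^{2^kh^i}.$$

Adding a multiple of $\Theta$ to $f_i$ keeps its value at $\theta$, and this freedom produces the disjoint words. For $b\in F^r$, define

$$u^b(p):=\big(f_i(p)+b_i\Theta(p)\big)_{i=0}^{r-1},\qquad z^b_{e,k}(p,u):=\begin{cases}c(p)&\text{if }u=u^b(p),\\0&\text{otherwise.}\end{cases}$$

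For $\alpha\in\mathcal A$, the polynomial $P:=c\prod_i(f_i+b_i\Theta)^{\alpha_i}$ has degree at most $d-1+dr(2h-2)<q$. By (12), the left-hand side of (15) equals

$$\sum_p\lambda_pP(p)=P(\theta)=y^{e+2^k\nu(\alpha)}.$$

So (15) holds for every $b$.

As $\Theta$ has no root in $F$, we have $u^b(p)\ne u^{b'}(p)$ for all $p$ whenever $b\ne b'$. The tables for different $b$ thus have disjoint supports. Since $q^r\ge T$, we can assign a different $b$ to each $j\in J$, and complete its tables by a single one at position $j$. This gives $T$ odd words with disjoint supports. □

**Lemma 7** *If some odd word has weight at most $T/2$, then $\gamma$ has a root in $K$.*

**Proof.** We say that a sequence $\omega(0),\omega(1),\dots$ in $K$ has *order at most $R$* if $\omega(a)=v^\top A^aw$ for some $A\in K^{R\times R}$ and $v,w\in K^R$. This includes every sequence satisfying a linear recurrence of length $R$. The sequences $\omega(a+1)$ and $\omega(2a)$ then also have order at most $R$, and order bounds add up under linear combinations. By the Cayley–Hamilton theorem, a sequence of order at most $R$ is zero if its first $R$ terms are zero.

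Let $z$ be the given word, with associated function $\varphi$. Then $\varphi(0)=1$. Let $R_{e,k}$ be the number of non-zero entries of $z_{e,k}$, so that $\sum_{e,k}R_{e,k}\le T/2$.

*Step 1: extension to infinite sequences.* For $0\le a<T$, let $\alpha(a)\in\{0,\dots,h-1\}^r$ be the vector of digits of $a$ in base $h$. Then $\alpha(a)+\alpha(a')\in\mathcal A$ and $\nu(\alpha(a)+\alpha(a'))=a+a'$. By (15),

$$\varphi\big(e+2^k(a+a')\big)=\sum_{p,u}\lambda_p\,z_{e,k}(p,u)\,u^{\alpha(a)}u^{\alpha(a')}\qquad(0\le a,a'<T).$$

The Hankel matrix on the left thus has rank at most $R_{e,k}<T$. Among its columns $0,\dots,R_{e,k}$, one is a linear combination of the preceding ones. This is a linear recurrence of length at most $R_{e,k}$. Continuing it indefinitely, we obtain a sequence $\omega_{e,k}$ of order at most $R_{e,k}$ with

$$\omega_{e,k}(a)=\varphi(e+2^ka)\qquad(0\le a<T).$$

We claim that, for all $a\ge0$ and all $e,e'\in\mathcal E$,

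$$\omega_{e,k+1}(a)=\omega_{e,k}(2a), \tag{16}$$

$$\omega_{e',k}(a)=\omega_{e,k}(a+1)\qquad\text{if }e'\equiv e+2^k\pmod{2^m-1}, \tag{17}$$

$$\sum_{e\in\mathcal E}\gamma_e\,\omega_{e,0}(a)=0. \tag{18}$$

These identities hold for $0\le a<T/2$, by the formula for $\omega_{e,k}$ and by (14). In each identity, the sequences involved belong to different tables. The difference of the two sides therefore has order at most $T/2$, and so it vanishes identically.

*Step 2: representation by power sums.* The index $k$ is cyclic, so (16) gives $\omega_{e,0}(a)=\omega_{e,0}(2^{mj}a)$ for all $j\ge0$. For a square matrix $A$ over $K$, the power $A^{2^{mj}}$ is diagonalizable over the algebraic closure $\bar K$ when $j$ is large. Indeed, write $A=A_s+A_0$ with commuting diagonalizable and nilpotent parts. In characteristic two we have $A^{2^{mj}}=A_s^{2^{mj}}+A_0^{2^{mj}}$, and the last term eventually vanishes.

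Hence there are finitely supported functions $\mu_e\colon\bar K\to\bar K$ with $\omega_{e,0}(a)=\sum_y\mu_e(y)y^a$ for all $a\ge0$. By (16), every integer $k\ge0$ then satisfies

$$\omega_{e,\,k\bmod m}(a)=\sum_y\mu_e(y)\,\big(y^{2^k}\big)^a.$$

The map $y\mapsto y^{2^k}$ is injective on $\bar K$, and geometric sequences with different ratios are linearly independent. So (17) yields, for all integers $k\ge0$ and all $y\in\bar K$,

$$\mu_{e'}(y)=y^{2^k}\mu_e(y)\qquad\text{if }e'\equiv e+2^k\pmod{2^m-1}. \tag{19}$$

*Step 3: the root.* Since $\sum_y\mu_0(y)=\varphi(0)=1$, there is some $y\in\bar K$ with $\mu_0(y)\ne0$. Apply (19) with $e=0$ and $e'=1$, once for $k=0$ and once for $k=m$. This gives $y^{2^m}=y$, so $y\in K$.

Applying (19) at most twice shows $\mu_e(y)=y^e\mu_0(y)$ for every $e\in\mathcal E$. Finally, (18) and linear independence give

$$0=\sum_{e\in\mathcal E}\gamma_e\mu_e(y)=\gamma(y)\,\mu_0(y).$$

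Hence $\gamma(y)=0$. □
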